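# Covert Queueing When the Warden Remembers His Own Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server, Bob, runs a stable $M/M/1$ queue for a client, Willie, and reports one statistic of each of the first $n$ busy periods, exactly and in order. Bob also admits a hidden Poisson stream of jobs with the same service distribution. If Willie tests the reports alone, Bob can hide on the order of $\sqrt n$ jobs, whether the statistic is the number of jobs served or the duration. We ask what changes when Willie also uses the exact times at which he submitted his own jobs. These times have the same law whether or not Bob cheats, yet they destroy the square-root law. Under a Kullback–Leibler constraint $\delta$, the largest expected number of hidden jobs converges to $\delta$ when counts are reported. It is asymptotic to $K\delta\sqrt{\log n}$ when durations are reported. We determine $K$ and, for both statistics, the limiting error probability of Willie's best test. If Bob discards the hidden jobs that find the server idle, the square-root law returns for durations but not for counts.

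## I. Introduction

Suppose that a client rents a server for his exclusive use and audits it through usage reports. The operator would like to run other work on the server without the audit revealing it. This is a queueing form of *covert communication*. There, Bash *et al.* [2] showed that on the order of $\sqrt n$ bits can be hidden in $n$ channel uses, and the constants were found in [3], [4]. Ahmadi *et al.* [5] recently showed that in a Gaussian model the warden's side information changes the constant but not the order.

Square-root laws also govern several queueing models. Soltani *et al.* [6] proved one for packet insertion. Jiang *et al.* [7] considered a warden who sees the arrivals and departures of his own jobs. For exponential jobs inserted at the ends of busy periods, they obtained a square-root law unless the inserted jobs are on average at least twice as long as the warden's. Yardi and Bodas introduced busy-period reports [8] and a Markovian report [9]. The closest work is that of Sahithi, Yardi and Ravi [1], in which the server Bob adds a Poisson stream to Willie's $M/M/1$ queue and reports one of two statistics:

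1. the number $X_i$ of jobs served in the $i$-th busy period;
2. the duration $Y_i$ of the $i$-th busy period.

They prove the square-root law for both and compute the constants.

In [1], Willie's test uses only the reports. However, Willie generates the legitimate jobs, so he can keep a *log* of their submission times without any access to the server. We ask how much this log is worth. We keep the queue, the insertion mechanism and the covertness criterion of [1], and give Willie the log.

The log alone says nothing about Bob. Together with counts, it reduces the covert throughput to a constant (Theorem 1). Together with durations, it reduces the throughput to order $\sqrt{\log n}$, and Theorem 2 gives the exact constant. We are not aware of an earlier covert queueing law of this order.

The cause is loss of synchronization. Willie can lay the reported durations along his log and reconstruct where each busy period should lie. A hidden job that finds the server idle pushes this reconstruction out of step. It stays out of step for more than $k$ busy periods with probability of order $k^{-1/2}$, and Willie notices once $k$ exceeds a certain multiple of $\log n$.

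We use three known ideas. The first is the Tauberian method for the quadratic variation of a martingale, as in Liptser and Novikov [10]. The second is that a pattern at one of $n$ unknown positions becomes visible when its log-likelihood ratio exceeds $\log n$, as in frame synchronization [11]. The third is the boundary-value method for random walks in the quarter plane [12].

Section II formulates the problem, and Section III states the results. Section IV compares the two statistics, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*1) The queue.* Fix $0<\lambda<\mu$ and put $\rho=\lambda/\mu$. Let $A$, $B$ and $\Gamma$ be independent Poisson processes on $(0,\infty)$ with rates $\lambda$, $\lambda_b$ and $\mu$, where $\lambda+\lambda_b<\mu$. They represent Willie's jobs, Bob's jobs and potential service completions. The queue length $Q(t)$ starts at $0$, increases at the points of $A\cup B$, and decreases at the points of $\Gamma$ when it is positive. Stopping times refer to the filtration $(\mathcal F_t)$ of the three processes.

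The $i$-th busy period, or *session*, is $[S_i,T_i)$. It serves $X_i$ jobs and has duration $Y_i=T_i-S_i$. The pairs $(X_i,Y_i)$ are i.i.d. with exponentially decaying tails [13]. When $\lambda_b=0$, the duration has a density $g$ with mean $1/(\mu-\lambda)$, and the mean cycle length is
$$\tau\triangleq\frac1\lambda+\frac1{\mu-\lambda}=\frac1{\lambda(1-\rho)}.$$

We write $A_1<A_2<\cdots$ for the points of $A$, and $\nu(t)$ for the first point strictly after $t$. The log seen from time $t$ is $\sigma_tA=\{A_j-t:A_j>t\}$.

*2) The duration given the arrivals.* Let one job open a session at time $0$, and let further jobs arrive at the fixed times $a=\{a_1<a_2<\cdots\}$. With $m=|a\cap(0,y)|$, the duration has density
$$g(y|a)=\mu^{m+1}e^{-\mu y}V(y,a),\qquad V(y,a)=\operatorname{vol}\{0<d_1<\dots<d_m<y:\ d_j>a_j\ \text{for all } j\}.\tag{1}$$
Here the $d_j$ are the first $m$ departure times, and $V=1$ if $m=0$. Since $(y-a_m)^m/m!\le V\le y^m/m!$, with $a_0=0$,
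$$\mu e^{-\mu y}\frac{(\mu(y-a_m))^m}{m!}\le g(y|a)\le\mu.\tag{2}$$

*3) Order notation.* Logarithms are natural, and $u\sim v$ means $u/v\to1$. Implied constants may depend on $\lambda$, $\mu$ and other fixed parameters.

### B. Problem formulation

For $U\in\{X,Y\}$, Willie observes $(A,U_1,\dots,U_n)$. He sees no departure times. He tests
$$H_0:\ \lambda_b=0\qquad\text{against}\qquad H_1:\ \lambda_b=\lambda_b(n).$$
Let $P_0^n$ and $P_1^n$ be the two laws of his observation. Let $\Lambda_n$ be the density, with respect to $P_0^n$, of the absolutely continuous part of $P_1^n$. Put
$$D_n\triangleq D_{\rm KL}(P_0^n\|P_1^n)=-\mathbb E_0\log\Lambda_n,\qquad e_n\triangleq\min(\alpha_n+\beta_n)=\mathbb E_0\min(1,\Lambda_n),$$
where $\alpha_n$ and $\beta_n$ are the false-alarm and missed-detection probabilities of a test.

**Definition 1** (as in [1]). The sequence $\lambda_b(n)$ is *$\delta$-covert* if $\limsup_n D_n\le\delta$.

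The expected number of Bob's jobs in $n$ sessions is
$$E_b(n)=\frac{n\mu\lambda_b}{(\lambda+\lambda_b)(\mu-\lambda-\lambda_b)}.$$
If $E_b(n)=o(n)$, then $\lambda_b\to0$ and $E_b(n)=(1+o(1))\,n\lambda_b\tau$. We seek the largest growth of $E_b(n)$ among $\delta$-covert sequences.

## III. Main Results

For each statistic we bound $D_n$ from above (achievability) and construct a test (converse). The following lemma combines the two steps.

**Lemma 1.** *Let $c\in[0,\infty]$. Suppose that $\limsup D_n\le c$, and that for every $c'<c$ there are tests with $\alpha_n\to0$ and $\limsup\beta_n\le e^{-c'}$. Then $D_n\to c$ and $e_n\to e^{-c}$.*

*Proof.* See Appendix A. ∎

### A. Results on statistic $U=X$

**Theorem 1.** *Let Willie observe his log and the counts. If $E_b(n)\to c\in[0,\infty]$, then $D_n\to c$ and $e_n\to e^{-c}$. Hence every $\delta$-covert sequence has $\limsup E_b(n)\le\delta$, and some $\delta$-covert sequence has $E_b(n)\to\delta$.*

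*Proof. Achievability:* Let $c<\infty$, and compute $T_n$ from $A$ and $\Gamma$ as under $H_0$. With conditional probability $e^{-\lambda_bT_n}$, Bob has no job before $T_n$, and the observation is unchanged. Thus $\Lambda_n\ge\mathbb E_0[e^{-\lambda_bT_n}\mid A,X^n]$. Jensen's inequality gives $D_n\le n\lambda_b\tau\to c$.

*Converse:* Willie computes
$$N_i=X_1+\dots+X_i,\qquad G_i=A_{N_i+1}-A_{N_i}.$$
Under $H_0$, the gap $G_i$ runs from the last arrival of session $i$ to the first arrival of session $i+1$. These gaps are i.i.d. with finite variance and mean $1/\lambda+\Delta$, where $\Delta=\mathbb E_0[T_1-A_{X_1}]>0$.

Let $m=\lceil\sqrt n\rceil$. Under $H_1$, condition on the event that one of Bob's jobs is served in the first $n-m$ sessions. For $i>n-m$, fewer than $N_i$ points of $A$ precede $T_i$. Hence $A_{N_i}$ equals the stopping time $\max(T_i,A_{N_i})$, by which the earlier gaps have ended. By the strong Markov property, the last $m$ gaps are i.i.d. exponential with mean $1/\lambda$.

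Willie decides $H_1$ if their average is below $1/\lambda+\Delta/2$. Chebyshev's inequality gives $\alpha_n\to0$ and
$$\beta_n\le\big(\mathbb E_0e^{-\lambda_bT_1}\big)^{n-m}+o(1)\to e^{-c}.$$
For $c=\infty$ we used that $E_b(n)\to\infty$ forces $n\lambda_b\to\infty$. Lemma 1 gives both limits. The bound for $\delta$-covert sequences follows by passing to subsequences. ∎

### B. Results on statistic $U=Y$

From his log and the durations, Willie can build the *replay*
$$\hat T_0=0,\qquad \hat S_i=\nu(\hat T_{i-1}),\qquad \hat T_i=\hat S_i+Y_i.\tag{3}$$
Under $H_0$ it reproduces the true sessions. In general, induction gives $\hat S_i\ge S_i$ and $\hat T_i\ge T_i$, and shows that $\hat S_i$ and $\hat T_i$ are stopping times. We call an index $i\ge1$ a *reset* if no job arrives in $(T_i,\hat T_i]$. At a reset the replay has caught up with the queue.

Two constants describe a replay that is out of step. The first is the evidence that it gives Willie per session. Let $Y$ have conditional density $g(\cdot|A)$ given $A$, and let $Y'$ have density $g$ and be independent of $A$. Define
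$$J\triangleq\mathbb E\log g(Y|A)-\mathbb E\log g(Y'|A).\tag{4}$$
This is the sum of the mutual information and the lautum information [14] between a session's duration and the arrival process that drives it.

**Lemma 2.** *Let $\tilde A$ be a Poisson process of rate $\lambda$. Let $\tilde Y$ have density $g$, and conditional density at most $\mu$ given $\tilde A$. For each $p\ge1$, $\mathbb E|\log g(\tilde Y|\tilde A)|^p$ is bounded by a constant depending only on $p,\lambda,\mu$. Moreover, $0<J<\infty$.*

*Proof.* See Appendix B. ∎

The second constant measures how often the queue and the replay disagree about being idle. Consider a Markov chain $(Q,\hat Q)$ on $\mathbb Z_+^2$ in which each positive coordinate decreases at rate $\mu$. When $\hat Q>0$, the coordinates increase separately, each at rate $\lambda$. When $\hat Q=0$, they increase together at rate $\lambda$.

**Lemma 3.** *The chain is positive recurrent. In stationarity, $\kappa\triangleq\Pr(\hat Q>0\mid Q=0)$ is positive and equals*
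$$\kappa=1-(1-\rho)\exp\left\{\frac2\pi\int_0^\pi\frac{\gamma(\theta)\sqrt\rho\,\sin\theta}{1+\rho-2\sqrt\rho\cos\theta}\,d\theta\right\},\tag{5}$$
*where*
$$\gamma(\theta)=\arctan\frac{\sqrt\rho\,(1-x_\theta)\sin\theta}{1-\sqrt\rho\,(1-x_\theta)\cos\theta}$$
*and $x_\theta$ is the root in $(0,1)$ of $\rho x+1/x=2(1+\rho-\sqrt\rho\cos\theta)$.*

*Proof.* See Appendix C. ∎

The main step is to describe the effect of one hidden job. Let $\mathsf R$ be the law of the system in which a job of Bob's opens the first session at $S_1=0$, and Bob has no other jobs. Let $L$ be the first reset, and put
$$\Sigma_j\triangleq\sum_{i=1}^j\log\frac{g(Y_i|\sigma_{S_i}A)}{g(Y_i|\sigma_{\hat S_i}A)}.\tag{6}$$

**Proposition 1.** *As $k\to\infty$,*
$$\mathsf R(L>k)\sim(\pi\kappa k)^{-1/2},\tag{7}$$
*and for every $\eta>0$,*
$$\mathsf R\Big(\max_{j\le\min(k,L)}|\Sigma_j-Jj|>\eta k\Big)=o(k^{-1/2}).\tag{8}$$

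*Proof.* See Appendix D. ∎

**Theorem 2.** *Let Willie observe his log and the durations, and put*
$$K\triangleq\frac1{1-\rho}\sqrt{\frac{\pi\kappa}{J}}.$$
*If $E_b(n)/\sqrt{\log n}\to c\in[0,\infty]$, then*
$$D_n\to c/K\qquad\text{and}\qquad e_n\to e^{-c/K}.$$
*Hence every $\delta$-covert sequence has $\limsup E_b(n)/\sqrt{\log n}\le K\delta$, and some $\delta$-covert sequence has $E_b(n)\sim K\delta\sqrt{\log n}$.*

*Proof.* See Appendix E. ∎

## IV. Discussion

Only jobs that open a session can put the replay out of step. Bob may therefore *gate* his stream by discarding his jobs that find the server idle. His expected number of jobs is then $E_b(n)=n\lambda_b/(\mu-\lambda-\lambda_b)$.

**Proposition 2.** *Suppose that Willie has his log and Bob gates his stream. For $U=Y$, the largest $\delta$-covert $E_b(n)$ is of order $\sqrt n$. For $U=X$, Theorem 1 holds unchanged.*

*Proof.* See Appendix F. ∎

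The covert throughputs are as follows.

| Report | No log [1] | Log | Log, gated stream |
|---|---|---|---|
| Count | $\Theta(\sqrt n)$ | $\to\delta$ | $\to\delta$ |
| Duration | $\Theta(\sqrt n)$ | $\sim K\delta\sqrt{\log n}$ | $\Theta(\sqrt n)$ |

Without the log, the two statistics differ only by a constant factor. With the log, counts are better for Willie by an unbounded factor. This holds even though, under $H_0$, the log and the durations determine the counts. An extra job shifts the cumulative count forever, whereas the shift that it causes in the replay eventually disappears.

The throughputs in Theorems 1 and 2 are linear in $\delta$, while those in [1] are proportional to $\sqrt\delta$. Appendix A explains this: $\Lambda_n$ converges to a constant under $H_0$. In the limit, Willie has either conclusive evidence or none.

Rescaling time shows that $K$ depends only on $\rho$. In light traffic, Appendix F gives
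$$\kappa\sim\rho/2,\qquad J\sim\rho,\qquad K\to\sqrt{\pi/2}\qquad(\rho\to0).\tag{9}$$

## V. Conclusion and Future Work

For Poisson insertion into an $M/M/1$ queue, the square-root law under busy-period reports depends on Willie not using his own submission times. With those times, the covert throughput is bounded for counts and of order $\sqrt{\log n}$ for durations, and we have found both constants.

Our proofs use exact timestamps, ordered reports and exponential service. It remains open how the throughput changes when the reports are rounded or shuffled, and whether Theorem 2 extends to general service times.

## Appendix A: Proof of Lemma 1

A diagonal argument gives acceptance regions $F_n$ with $\alpha_n=P_0^n(F_n^c)\to0$ and $\limsup P_1^n(F_n)\le e^{-c}$. By data processing,
$$D_n\ge-(1-\alpha_n)\log P_1^n(F_n)-h_2(\alpha_n),$$
where $h_2$ is the binary entropy. Hence $D_n\to c$. If $c=\infty$, these tests also give $e_n\to0$.

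Let $c<\infty$ and $\Xi=e^c\Lambda_n$, so that $\mathbb E_0\log\Xi\to0$. Jensen's inequality gives $\mathbb E_0[\log\Xi;F_n^c]\le\alpha_n\log(e^c/\alpha_n)\to0$. Therefore
$$\mathbb E_0[\Xi-1-\log\Xi;F_n]\le e^cP_1^n(F_n)-1+o(1)\le o(1).$$
The function $x-1-\log x$ is nonnegative, and bounded away from zero outside any neighborhood of $1$. So $\Lambda_n\to e^{-c}$ in probability under $H_0$, and $e_n\to e^{-c}$. ∎

## Appendix B: Proof of Lemma 2

By (2),
$$0\le\log\frac{\mu}{g(y|a)}\le\mu y+m^2+m\log^+\frac1{\mu(y-a_m)}.$$
Fix $y$ and take $a=\tilde A$. Then $m$ is Poisson with mean $\lambda y$, and $\Pr(m\ge1,\ y-a_m<t)\le\lambda t$. Hence $\mathbb E|\log g(y|\tilde A)|^{2p}\le C(1+y)^{4p}$. The Cauchy–Schwarz inequality and the bound on the conditional density give
$$\big(\mathbb E|\log g(\tilde Y|\tilde A)|^p\big)^2\le\mathbb E(1+\tilde Y)^{4p+2}\cdot\mu\int_0^\infty\frac{\mathbb E|\log g(y|\tilde A)|^{2p}}{(1+y)^{4p+2}}\,dy<\infty.$$

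This applies to both terms of (4), so $J$ is finite. Since $Y$ and $Y'$ have the same law, $J$ is the sum of the two KL divergences between the laws of $(A,Y)$ and $(A,Y')$. These laws differ, because $g(y|a)=\mu e^{-\mu y}$ when $m=0$, and $g$ is not this exponential density. Thus $J>0$. ∎

## Appendix C: Proof of Lemma 3

Each coordinate is a stable $M/M/1$ queue. The chain is therefore tight, and being irreducible, it is positive recurrent with geometric marginals. Irreducibility also gives $\kappa>0$.

Take $\mu=1$ and $s=\sqrt\rho$. The stationary generating function $\Pi(x,y)=\mathbb E\,x^Qy^{\hat Q}$ converges absolutely for $|x|\le1$ and $|y|<1/\rho$. With $f(x)=\rho(x-1)+1/x-1$, the balance equations give
$$\big(f(x)+f(y)\big)\Pi(x,y)=\frac{1-x}{x}\,\Pi(0,y)+\frac{1-y}{y}\big[1-\rho y(1-x)\big]\Pi(x,0).$$

Put $y=w/s$ with $w=e^{i\theta}$. Then $f(y)=-(1+\rho-2s\cos\theta)<0$. Since $f$ decreases from $\infty$ to $0$ on $(0,1)$, the equation $f(x)+f(y)=0$ has one root there, namely $x_\theta$. At this root,
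$$\frac{w}{s-w}\,\Pi(0,w/s)=-\frac{x_\theta\,\Pi(x_\theta,0)}{1-x_\theta}\,\big[1-s(1-x_\theta)w\big].\tag{10}$$

The bracket has argument $-\gamma(\theta)$. The function $\gamma$ is smooth, odd and $2\pi$-periodic, so $\gamma(\theta)=\sum_{m\ge1}\gamma_m\sin m\theta$ with $\sum|\gamma_m|<\infty$. Let $\Phi(w)=\sum\gamma_mw^m$, whose imaginary part on the unit circle is $\gamma$.

On that circle, $(s-w)(1-sw)/w=-|1-sw|^2$ is real. So (10) shows that
$$F(w)=(1-sw)\,\Pi(0,w/s)\,e^{\Phi(w)}$$
is real on the circle. It is analytic in the disc and continuous up to the boundary, and hence constant.

Now $F(0)=F(s)$ and $\Pi(0,1)=1-\rho$ give $\Pi(0,0)=(1-\rho)^2e^{\Phi(s)}$. Thus $\kappa=1-(1-\rho)e^{\Phi(s)}$. Formula (5) follows from $\gamma_m=\frac2\pi\int_0^\pi\gamma(\theta)\sin m\theta\,d\theta$ and
$$\sum_{m\ge1}s^m\sin m\theta=\frac{s\sin\theta}{1+s^2-2s\cos\theta}.\qquad∎$$

## Appendix D: Proof of Proposition 1

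We work under $\mathsf R$. For $i>L$ we have $\hat S_i=S_i$. For $0\le i<L$ we have $S_{i+1}\le\hat T_i$.

### A. A martingale that measures the lag

Let $\chi_t$ indicate that the queue is idle, and let $\hat\chi_t$ indicate that $t$ lies in none of the intervals $[\hat S_i,\hat T_i)$. Put $v_t=\chi_t-\hat\chi_t$. Define a martingale and its predictable quadratic variation by
$$M_t=1+\int_{(0,t]}v_{s-}\,\big(A(ds)-\lambda\,ds\big),\qquad\langle M\rangle_t=\lambda\int_0^t|v_s|\,ds.$$
An arrival opens a true session exactly when the queue is idle, and likewise for the replay. Hence
$$M_t=\sum_i\big(\mathbf 1\{S_i\le t\}-\mathbf 1\{\hat S_i\le t\}\big)+\lambda\sum_i\Big(\big|[S_i,T_i)\cap[0,t]\big|-\big|[\hat S_i,\hat T_i)\cap[0,t]\big|\Big).$$
Every summand is nonnegative, so $M\ge0$. Both $M$ and $v$ vanish from time $\hat T_L$ on. Moreover, for any $r\ge1$,
$$T_{i+r}>\hat T_i\quad\Longrightarrow\quad M_{\hat T_i}\le r+\lambda(Y_{i+1}+\dots+Y_{i+r}).\tag{11}$$

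### B. The lag is rarely small before the reset

We claim that for $h\ge1$,
$$\mathbb E\,\#\{0\le i<L:\ M_{\hat T_i}\le h\}=O(h^2).\tag{12}$$

Let $\varphi(x)=e^{-x}-1+x$, so that $\varphi(x)\ge x^2/3$ for $|x|\le1$. The process $e^{-M_t/h}$ takes values in $[0,1]$ and has drift $\lambda e^{-M_t/h}\varphi(v_t/h)$. Therefore
$$\mathbb E\int_0^\infty e^{-M_t/h}\,d\langle M\rangle_t\le3h^2.$$
The process $\langle M\rangle$ compensates the number of jumps of $M$. So the expected number of jumps from levels at most $2h$ is at most $3e^2h^2$.

Now condition on $\mathcal F_{\hat T_i}$, with $i<L$. We show that, with probability bounded below by a positive constant, $M$ jumps during $(\hat T_i,\hat T_{i+2}]$ from a level at most $M_{\hat T_i}+1$. Between jumps, $M$ has slope $-\lambda v$.

If $Q(\hat T_i)>0$, it suffices that the next point of $A\cup\Gamma$ belongs to $A$ and occurs within time $1/\lambda$.

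If $Q(\hat T_i)=0$, then session $i+1$ has already ended, so $Y_{i+1}$ is known. The martingale stays constant until $\hat S_{i+1}$, when both the queue and the replay become busy. There are two cases.

- If $Y_{i+1}\le1/\lambda$, it suffices that $\Gamma$ has no point in $(\hat S_{i+1},\hat S_{i+1}+2/\lambda]$ and $A$ has a point in $(\hat T_{i+1},\hat T_{i+1}+1/\lambda]$.
- If $Y_{i+1}>1/\lambda$, it suffices that the first point of $A$ after $\hat S_{i+1}$ occurs within time $1/\lambda$, and that a point of $\Gamma$ lies between the two.

Each jump lies in at most two of the intervals $(\hat T_i,\hat T_{i+2}]$, which proves (12). A nonnegative martingale has an almost surely finite supremum. Hence (12) also shows that $L<\infty$ and $M_\infty=0$ almost surely.

### C. The tail of the quadratic variation

We use the method of [10]. For $u>0$, the process
$$\exp\Big\{-uM_t-\lambda\int_0^t\varphi(uv_s)\,ds\Big\}$$
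is a martingale bounded by $1$. Letting $t\to\infty$ and using $\varphi(u)\le\varphi(-u)$, we obtain
$$\mathbb E\,e^{-\varphi(-u)\langle M\rangle_\infty}\le e^{-u}\le\mathbb E\,e^{-\varphi(u)\langle M\rangle_\infty}.$$
Since $\varphi(\pm u)\sim u^2/2$, it follows that $1-\mathbb Ee^{-s\langle M\rangle_\infty}\sim\sqrt{2s}$ as $s\downarrow0$.

Karamata's Tauberian theorem [15, Sec. XIII.5] states that a nonnegative random variable $Z$ with $1-\mathbb Ee^{-sZ}\sim C\sqrt s$ has $\Pr(Z>x)\sim C/\sqrt{\pi x}$. Thus
$$\mathsf R(\langle M\rangle_\infty>x)\sim\sqrt{2/(\pi x)}.\tag{13}$$

### D. A good event

Put $r=\lceil\log^3k\rceil$, and call $i\ge0$ *close* if $i<L$ and $T_{i+r}>\hat T_i$. Let
$$\xi_i=\log g(Y_i|\sigma_{S_i}A),\qquad\hat\xi_i=\log g(Y_i|\sigma_{\hat S_i}A),\qquad\psi(y)=\mathbb E\log g(y|A).$$

The process $\sigma_{\hat S_i}A$ is Poisson and is a function of $(A,Y^{i-1})$. Given $(A,Y^{i-1})$, the duration $Y_i$ has density $g(\cdot|\sigma_{S_i}A)\le\mu$. So Lemma 2 bounds every moment of $\hat\xi_i$, uniformly in $i$. It also bounds the moments of $\xi_i$ and, by Jensen's inequality, those of $\psi(Y_i)$.

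Let $\mathcal G$ be the event that:

1. $Y_i$, $\hat S_i-\hat T_{i-1}$ and $Q(\hat T_i)$ are at most $\log^2k$ for all $i\le k+r$;
2. $|\hat\xi_i|+|\psi(Y_i)|\le k^{1/8}$ for all $i\le k$;
3. at most $k^{3/4}$ indices $i\le k$ are close.

Then $\mathsf R(\mathcal G^c)=o(k^{-1/2})$, for the following reasons.

The first two bounds in item 1 follow from exponential tails, and they give $\hat T_{k+r}=O(k\log^2k)$. By Markov's inequality, at most $k^2$ true sessions start by that time, except with probability $O(k^{-1}\log^2k)$. During session $j$ the queue length is at most $X_j$, which has an exponential tail. This gives the third bound.

Item 2 follows from the moment bounds. For item 3, item 1 and (11) show that a close index $i\le k$ has $M_{\hat T_i}=O(\log^5k)$. By (12) and Markov's inequality, item 3 then fails with probability $O(k^{-3/4}\log^{10}k)$.

### E. Proof of (8)

Write
$$\xi_i-\hat\xi_i-J=\big[\xi_i-\psi(Y_i)-J\big]-\big[\hat\xi_i-\psi(Y_i)\big]\mathbf 1\{T_i\le\hat T_{i-1}\}-\big[\hat\xi_i-\psi(Y_i)\big]\mathbf 1\{T_i>\hat T_{i-1}\}.$$

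The first terms are i.i.d. and centered, by (4). The second terms are martingale differences for $(\mathcal F_{\hat T_i})$. Indeed, on $\{T_i\le\hat T_{i-1}\}$ the value $Y_i$ is known at time $\hat T_{i-1}$, while $\sigma_{\hat S_i}A$ is independent of $\mathcal F_{\hat T_{i-1}}$. By Doob's inequality, the partial sums of either sequence up to $k$ exceed $\eta k/3$ in absolute value with probability $O(1/k)$.

For $i\le L$, the third term vanishes unless $i-1$ is close. On $\mathcal G$ these terms total at most $k^{7/8}$. This proves (8).

### F. Proof of (7)

We first show that for every $\eta>0$,
$$\mathsf R\Big(\max_{j\le\min(k,L)}\big|\langle M\rangle_{\hat T_j}-2\kappa j\big|>\eta k\Big)=o(k^{-1/2}).\tag{14}$$

Let $w(q,\mathbf y)$ be the mean of $\lambda\int_0^{\hat T_r}|\chi_t-\hat\chi_t|\,dt$ when the queue starts with $q$ jobs and the replay (3) uses the fixed durations $\mathbf y=(y_1,\dots,y_r)$. Then $w(q,\mathbf y)\le r+\lambda\sum y_i$. We need two further properties.

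First,
$$|w(q,\mathbf y)-w(0,\mathbf y)|\le\rho q.\tag{15}$$
To see this, drive the queues started from $q$ and from $0$ by the same $A$ and $\Gamma$. Their difference never increases, and it decreases at rate $\mu$ while exactly one of them is idle. The mean total length of such times is therefore at most $q/\mu$.

Second,
$$\mathbb E\,w\big(0,(Y_1,\dots,Y_r)\big)/r\to2\kappa\qquad(r\to\infty).\tag{16}$$
To see this, generate the replay's durations as the busy periods of an auxiliary queue, which has its own independent clocks while it is busy. The two queue lengths form the chain of Lemma 3. In stationarity, exactly one of them is zero with probability $2\kappa(1-\rho)$. Also $\hat T_r/r\to\tau$ almost surely and in $L^1$. The ergodic theorem and $\lambda\tau(1-\rho)=1$ now give (16).

Return to $\mathsf R$ and split the sessions into groups of $r$. For $l\ge0$, put
$$I_l=\langle M\rangle_{\hat T_{(l+1)r}}-\langle M\rangle_{\hat T_{lr}},\qquad\mathbf Y_l=(Y_{lr+1},\dots,Y_{(l+1)r}),\qquad q_l=Q(\hat T_{lr}).$$
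Let $\phi_l=\mathbf 1\{T_{(l+1)r}\le\hat T_{lr}\}$. When $\phi_l=1$, the vector $\mathbf Y_l$ is known at time $\hat T_{lr}$, so $\mathbb E[I_l\mid\mathcal F_{\hat T_{lr}}]=w(q_l,\mathbf Y_l)$. Decompose
$$I_l=w(0,\mathbf Y_l)+\phi_l\big[I_l-w(q_l,\mathbf Y_l)\big]+\phi_l\big[w(q_l,\mathbf Y_l)-w(0,\mathbf Y_l)\big]+(1-\phi_l)\big[I_l-w(0,\mathbf Y_l)\big].$$

The first terms are i.i.d. with mean $(2\kappa+o(1))r$, and the second are martingale differences. Both have second moments $O(r^2)$. By Doob's inequality, their centered partial sums over $l\le k/r$ exceed $\eta k/3$ in absolute value with probability $O(r/k)$.

On $\mathcal G$, the third terms total $O((k/r)\log^2k)=o(k)$, by (15). For $lr<L$, the fourth term vanishes unless $lr$ is close, so these terms total $O(k^{3/4}r\log^2k)=o(k)$. An incomplete last group contributes $O(r\log^2k)$. This proves (14).

Finally, $\langle M\rangle_\infty=\langle M\rangle_{\hat T_L}$. For $0<\eta<\kappa$, (14) therefore gives
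$$\mathsf R\big(\langle M\rangle_\infty>(2\kappa+\eta)k\big)-o(k^{-1/2})\le\mathsf R(L>k)\le\mathsf R\big(\langle M\rangle_\infty\ge(2\kappa-\eta)k\big)+o(k^{-1/2}).$$
Apply (13) and let $\eta\to0$ to obtain (7). ∎

## Appendix E: Proof of Theorem 2

Define Willie's $i$-th *record* by
$$Z_i=\big(\hat S_i-\hat T_{i-1},\ Y_i,\ \sigma_{\hat S_i}A\cap(0,Y_i]\big).$$
The observation $(A,Y^n)$ is equivalent to $(Z^n,\sigma_{\hat T_n}A)$. Under both hypotheses, the second component is a Poisson process of rate $\lambda$ independent of the first. So $\Lambda_n$ is the likelihood ratio of $Z^n$.

Under $H_0$ the records are i.i.d. Under $H_1$, if $i$ is a reset, then at time $\hat T_i$ the queue is empty and exactly $i$ sessions have been served. The resets therefore cut the records into i.i.d. *blocks*. If a block is infinite, we regard the later blocks as independent copies that are never observed.

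A block has more than one record only if Bob opens its first session. This has probability $\varepsilon=\lambda_b/(\lambda+\lambda_b)$. If $\lambda_b\to0$, then
$$n\varepsilon=(1+o(1))\,n\lambda_b/\lambda=(1+o(1))(1-\rho)E_b(n).\tag{17}$$
Fix $\eta\in(0,1/2)$.

### A. Proof of achievability

Let $c<\infty$, so that $n\lambda_b=O(\sqrt{\log n})$, and put $k=\lfloor(1-2\eta)(\log n)/J\rfloor$. We bound $\Lambda_n$ from below by keeping three kinds of blocks. Densities are taken with respect to the null law of the records, and $t$ denotes the time that a block spans.

*1) No job of Bob's.* The block is one record, with density $e^{-\lambda_bt}$.

*2) One job of Bob's, inside a session opened by Willie.* The block is one record, with duration $y$ and arrivals $a$. Its density is $\lambda_be^{-\lambda_bt}\ell_0$, where
$$\ell_0=\int_0^y\frac{g(y|a\cup\{s\})}{g(y|a)}\,ds,\qquad\mathbb E_0\ell_0=\int_0^\infty\Pr\nolimits_0(Y_1>s)\,ds=\frac1{\mu-\lambda}.$$
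For any set $a'$ of $j$ further points in $(0,y)$,
$$g(y|a\cup a')\le\frac{(\mu y)^j}{j!}\,g(y|a).\tag{18}$$
Indeed, the $(i+j)$-th point of $a\cup a'$ is at least $a_i$. So deleting $d_1,\dots,d_j$ maps the region in (1) for $a\cup a'$ into the region for $a$. The deleted coordinates range over a set of volume at most $y^j/j!$, which gives (18). In particular, $\ell_0\le\mu y^2$.

*3) One job of Bob's, which opens the first session at a time $s<A_1$.* Given $A$ and $s$, the first $j$ durations in the one-job system have density $\prod_{i\le j} g(y_i|\sigma_{S_i}A)$, where $S_1=s$ and $S_{i+1}=\nu(S_i+y_i)$. Under $H_0$ they have density $\prod_{i\le j} g(y_i|\sigma_{\hat S_i}A)$. The ratio is $e^{\Sigma_j}$. Both $\Sigma_j$ and the event $\{L=j\}$ are determined by $s$ and $Z^j$.

We keep those blocks of $j\le k$ records for which $e^{\Sigma_j}\le n^{1-\eta}$. Their density is $\lambda_be^{-\lambda_bt}\ell_j$, where
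$$\ell_j=\int_0^{A_1}\mathbf 1\{L=j,\ e^{\Sigma_j}\le n^{1-\eta}\}\,e^{\Sigma_j}\,ds.$$
The event $\{A_1>s\}$ has probability $e^{-\lambda s}$, and given this event, the one-job system seen from time $s$ has law $\mathsf R$. Hence
$$\sum_{j=1}^k\mathbb E_0\ell_j=\frac{1-q_n}\lambda,\qquad q_n\triangleq\mathsf R\big(L>k\ \text{ or }\ \Sigma_L>(1-\eta)\log n\big).$$
Proposition 1 gives $q_n\sim(\pi\kappa k)^{-1/2}$. Also, $\ell_j\le A_1n^{1-\eta}$ and $\mathbb E_0[\ell_j\mid A]\le A_1$, so $\mathbb E_0\ell_j^2\le2n^{1-\eta}/\lambda^2$.

Now set
$$\zeta_i=\ell_0(Z_i)+\sum_{j=1}^k\ell_j(Z_i,\dots,Z_{i+j-1}).$$
Under $H_0$, $\zeta_i$ has mean $\tau-q_n/\lambda$ and second moment $O(k^2n^{1-\eta})$. It is independent of $\zeta_{i'}$ when $|i-i'|\ge k$.

Let $b=\lfloor\sqrt n\rfloor$, and for $0\le l<\lfloor n/b\rfloor$ put
$$W_l=\lambda_b\sum_{i=lb+1}^{(l+1)b-k}\zeta_i.$$
Then
$$\Lambda_n\ge e^{-\lambda_b\hat T_n}\prod_l(1+W_l).$$
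To check this, expand the product. Each term is the density of an event on which every group of $b$ records contains at most one block of kind 2 or 3, at a specified place, and all other blocks are of kind 1. These events are disjoint.

Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\begin{aligned}
D_n&\le n\lambda_b\tau-\lfloor n/b\rfloor\big(\mathbb E_0W_0-\tfrac12\mathbb E_0W_0^2\big)\\
&\le\frac{n\lambda_b}{\lambda}\,q_n+O(\lambda_bk\sqrt n)+O\big(n\lambda_b^2(\sqrt n+k^3n^{1-\eta})\big).
\end{aligned}$$
Both error terms tend to zero. By (17), $\limsup D_n\le c/(K\sqrt{1-2\eta})$. Letting $\eta\to0$ gives $\limsup D_n\le c/K$.

### B. Proof of converse

We may assume $c>0$.

First consider those $n$ with $\lambda_b>n^{-1/4}$. Willie decides $H_1$ if the average duration exceeds $1/(\mu-\lambda)+n^{-1/3}$. The duration is stochastically increasing in the arrival rate, so it suffices to bound $\beta_n$ at $\lambda_b=n^{-1/4}$. Chebyshev's inequality gives $\alpha_n+\beta_n\to0$.

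Now let $\lambda_b\le n^{-1/4}$, and put $k=\lceil(1+2\eta)(\log n)/J\rceil$. Willie tries other alignments of the reports with his log. For each $1\le i\le n-k+1$ and $1\le d\le\log n$, let $S'_{i+1}$ be the $d$-th point of $A$ counted backwards before $\hat S_{i+1}$, if it exists. Continue with $S'_{j+1}=\nu(S'_j+Y_j)$. Willie decides $H_1$ if, for some $(i,d)$,
$$\prod_{j=i+1}^{i+k-1}\frac{g(Y_j|\sigma_{S'_j}A)}{g(Y_j|\sigma_{\hat S_j}A)}>n^{1+\eta}.\tag{19}$$

*False alarm.* Under $H_0$, the $j$-th factor has conditional mean $1$ given $(A,Y^{j-1})$. Markov's inequality and a union bound give $\alpha_n\le n^{-\eta}\log n$.

*Missed detection.* Call a block *long* if it has more than $k$ records. Call a long block *exposed* if (19) holds at its first index $i$, for some $S'_{i+1}$ within the block.

Under $\mathsf R$, on $\{L>k\}$, the true start $S_2$ is the $d$-th point before $\hat S_2$, where $d=|A\cap(T_1,\hat T_1]|$. Optional stopping gives $\mathbb Ed=\lambda\,\mathbb E(\hat T_1-T_1)=1$, so $\mathsf R(d>\log n)=o(k^{-1/2})$. For this $d$, the product in (19) is $e^{\Sigma_k-\Sigma_1}$. By (8), the first block is therefore long and not exposed with $\mathsf R$-probability $o(k^{-1/2})$.

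Under $H_1$, a block opened by Bob follows $\mathsf R$ through its first $k$ records, unless another of his jobs arrives during them. Since $\mathbb E_{\mathsf R}\hat T_k=k\tau$, this exception has probability at most $\lambda_bk\tau=o(k^{-1/2})$. Thus
$$p_n\triangleq\Pr\nolimits_1(\text{long})\sim\frac{\varepsilon}{\sqrt{\pi\kappa k}},\qquad\Pr\nolimits_1(\text{exposed}\mid\text{long})\to1.$$

Let $N=\lfloor(1-\eta)n\rfloor$. Among the first $N$ blocks, those that are not long contain at most $N+kN'$ records, where $N'$ is binomial with parameters $N$ and $\varepsilon$. Since $k\varepsilon\to0$, this total is at most $n-k$ with probability tending to one.

On that event, if one of the first $N$ blocks is long, then the first long block starts at an index at most $n-k+1$. That block is exposed with probability tending to one. Hence $\beta_n\le(1-p_n)^N+o(1)$, and (17) gives
$$\limsup\beta_n\le\exp\Big\{-\frac{(1-\eta)\,c}{K\sqrt{1+2\eta}}\Big\}.$$

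Since $\eta$ is arbitrary, Lemma 1 gives both limits in the theorem. The bound for $\delta$-covert sequences follows by passing to subsequences. ∎

## Appendix F: Proofs for Section IV

### A. Proof of Proposition 2

With gating, Willie opens every session, so the replay is exact and the records are i.i.d. under both hypotheses. Let $\ell$ be the likelihood ratio of one record with duration $y$. Averaging over Bob's arrivals and using (18),
$$e^{-\lambda_by}\le\ell\le\sum_{j\ge0}\frac{(\lambda_b\mu y^2)^j}{(j!)^2}\le1+\lambda_b\mu y^2e^{2y\sqrt{\lambda_b\mu}}.$$
The duration has an exponential tail. Hence, as $\lambda_b\to0$,
$$D_n\le n\,\mathbb E_0[1/\ell-1]=n\,\mathbb E_0[(\ell-1)^2/\ell]=O(n\lambda_b^2).$$
So a small enough multiple of $n^{-1/2}$ is a $\delta$-covert rate.

Conversely, gating does not change the law of $Y^n$. By data processing, a $\delta$-covert sequence is also $\delta$-covert for $Y^n$ alone. By [1, Theorem 2], this forces $\lambda_b=O(n^{-1/2})$.

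For counts, the proof of Theorem 1 applies with one change. The conditional probability that Bob has no job in the first $i$ sessions is now $e^{-\lambda_b(Y_1+\dots+Y_i)}$ in place of $e^{-\lambda_bT_i}$, so $1/(\mu-\lambda)$ replaces $\tau$. ∎

### B. Proof of (9)

As $\rho\to0$, we have $x_\theta\to1/2$ and $\gamma(\theta)=\frac12\sqrt\rho\sin\theta+O(\rho)$, uniformly in $\theta$. The exponent in (5) is then $\rho/2+o(\rho)$, so $\kappa\sim\rho/2$.

Take $\mu=1$. By (1), $J=\mathbb E\log V(Y,A)-\mathbb E\log V(Y',A)$. On configurations $(a_1,\dots,a_m,y)$ with $m$ arrivals, the two laws have densities
$$\rho^me^{-(1+\rho)y}V(y,a)\qquad\text{and}\qquad\rho^me^{-\rho y}g(y),$$
where $g(y)=e^{-(1+\rho)y}\sum_{j\ge0}\rho^jy^{2j}/(j!(j+1)!)$.

For $\rho\le\rho_0=0.01$, each density is at most $(\rho/\rho_0)^me^{2\rho_0y}$ times its value at $\rho_0$. At load $\rho_0$ we have $\mathbb Ee^{4\rho_0Y}<\infty$. So $e^{2\rho_0y}|\log V|$ is integrable under both laws, by Lemma 2 and the Cauchy–Schwarz inequality.

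The terms with $m\ge2$ therefore contribute $O(\rho^2)$, and $m=0$ contributes nothing. For $m=1$ we have $V=y-a_1$, and dominated convergence gives
$$\frac J\rho\to\int_0^\infty(v-1)e^{-v}\log v\,dv=1.\qquad∎$$
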